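\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{Lloyd's $k$-means Algorithm Is Polynomial on the Line\\ and Exponential with Two Centers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the number of iterations of Lloyd's algorithm, the $k$-means heuristic that $k$-means++ and $k$-means$\parallel$ were designed to initialize. Arthur and Vassilvitskii conjectured in 2006 that this number can be superpolynomial exactly when the dimension is at least two. Vattani gave an exponential lower bound in the plane. We prove the other half of the conjecture: on $n$ points on the line, Lloyd's algorithm stops after $O(kn^2)$ iterations, regardless of the coordinates, the weights, the seed, and the way ties are broken. We also show that in high dimension the algorithm can take $2^{\Omega(n)}$ iterations already for $k=2$, even when it is seeded by $k$-means++ or $k$-means$\parallel$.
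\end{abstract}

\section{Introduction}

In the $k$-means problem, we are given $n$ points in $\R^d$ and look for $k$ centers that minimize the total squared distance from the points to their closest centers. In practice the problem is solved in two stages. First, a seeding procedure, usually $k$-means++ \citep{AV07} or $k$-means$\parallel$ \citep{BMVKV12}, chooses initial centers. Then Lloyd's algorithm \citep{Lloyd82} repeatedly assigns each point to its closest center and moves each center to the mean of its cluster, until nothing changes.

The first stage is now well understood. \citet*{MRS20} showed that $k$-means++ is a $5(\ln k+2)$-approximation and that it can be implemented in few passes over the data. \citet{Reddy26} then found its exact approximation ratio, which is $2\ln k+O(1)$. These analyses end once the seed is chosen. However, each iteration of the second stage is one more pass over the data, so we also need to know how many iterations there can be.

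This question was posed by \citet{Dasgupta03}. The cost decreases until the algorithm stops, so no partition is repeated, and counting Voronoi partitions gives a bound of $n^{O(kd)}$ \citep{IKI94}. \citet{AV06} constructed instances that require $2^{\Omega(\sqrt n)}$ iterations and conjectured that the worst case is superpolynomial if and only if $d\geq 2$. \citet{Vattani11} proved the ``if'' part with a lower bound of $2^{\Omega(n)}$ in the plane.

The remaining case, $d=1$, is scalar quantization, the problem for which Lloyd designed his algorithm. For this case, \citet{Dasgupta03} gave a linear bound when $k<5$. \citet{HS05} proved a lower bound of $\Omega(n)$ and an upper bound of $O(n\Delta^2)$, where the \emph{spread} $\Delta$ is the ratio of the largest to the smallest distance between data points. The spread can be exponential in the size of the input, and Vattani's planar instance relies on exponentially growing distances. To the best of our knowledge, no subexponential bound in terms of $n$ was known on the line.

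\medskip
\noindent\textbf{Our contributions.} We show that on the line Lloyd's algorithm always stops after at most
$$(k-1)\,n(n-1)+2$$
iterations (Theorem~\ref{thm:line}). This completes the proof of the conjecture of \citet{AV06}. The bound holds for every seed and every way of breaking ties. It also holds for points with arbitrary positive weights, with $n$ the number of distinct points.

The $k$-means cost is of little use for such a bound, since an iteration may decrease it by an arbitrarily small fraction. We use a family of integer-valued potentials instead. We construct $n(n-1)$ subsets of the data, each with the following property: \emph{the number of clusters that meet the subset never decreases}. We then show that each iteration that changes the clustering increases this number for at least one of the subsets.

Next, we ask whether a small number of centers or a careful choice of the seed can also guarantee fast convergence. In the superpolynomial lower bounds mentioned above, $k$ grows with $n$. We give instances with $k=2$ on which Lloyd's algorithm, seeded by $k$-means++, takes $2^{\Omega(n)}$ iterations with probability at least $0.99$ (Theorem~\ref{thm:two}). The same instances work for $k$-means$\parallel$. Thus, we now know exactly which constant bounds on $d$ and $k\geq 2$ make the algorithm polynomial:
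\begin{center}
\begin{tabular}{lll}
\toprule
 & fixed $k\geq 2$ & unrestricted $k$\\
\midrule
$d=1$ & $O(n^2)$ (Theorem~\ref{thm:line}) & $O(kn^2)$ (Theorem~\ref{thm:line})\\
fixed $d\geq 2$ & $n^{O(kd)}$ \citep{IKI94} & $2^{\Omega(n)}$ \citep{Vattani11}\\
unrestricted $d$ & $2^{\Omega(n)}$ (Theorem~\ref{thm:two}) & $2^{\Omega(n)}$ \citep{Vattani11}\\
\bottomrule
\end{tabular}
\end{center}
We do not determine the exact worst case on the line. It lies between $\Omega(n)$ and $O(kn^2)$.

\medskip
\noindent\textbf{Other related work.} \citet*{AMR11} proved that Lloyd's algorithm has polynomial smoothed complexity in every dimension, and \citet{RW16} showed that computing its output is PSPACE-complete in general. \citet{MvR24} showed that the closely related Hartigan--Wong method can take exponentially many steps even on the line, so Theorem~\ref{thm:line} separates the two methods. An optimal clustering on the line can be found by dynamic programming \citep{GLMNSS17}, but this gives no bound for either heuristic. For recent approximation guarantees, see \citet{Rozhon26} on $k$-means++ and \citet{Byrka26} on general polynomial time algorithms.

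Our upper bound adapts an idea from the theory of one-dimensional parabolic equations and tridiagonal monotone systems. There, the number of sign changes in the difference of two solutions cannot increase, a principle that goes back to Sturm \citep[see][]{Matano82,Smillie84}, and Lyapunov functions can be built from stationary solutions \citep{Zelenyak68}. We build our subsets by a discrete variant of the shooting procedure of \citet{Lloyd82} and \citet{Max60} for designing quantizers. Our lower bound simulates a symmetric threshold network. Such networks are known to have exponentially long runs \citep{GO81,Orponen96}. We need one with a positive definite weight matrix, and we construct it in Appendix~\ref{sec:counter}.

\section{Preliminaries}\label{sec:prelim}

The input is a finite set $\X\subset\R^d$ with positive weights $w(x)$. A point that is repeated several times is treated as one point whose weight is its multiplicity. For a nonempty $A\subseteq\X$, we denote its \emph{mean} by
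$$\mu(A)=\frac{\sum_{x\in A}w(x)\,x}{\sum_{x\in A}w(x)}.$$

\textbf{Lloyd's algorithm:} The algorithm starts from a seed of $k$ distinct centers, which need not be data points. An \emph{iteration} is one execution of the loop in Algorithm~\ref{alg:lloyd}. There are two standard ways of treating a center whose cluster is empty: leave it in place or delete it. We allow both. We do not consider variants that reseed such a center.

\begin{algorithm}
\caption{Lloyd's algorithm}\label{alg:lloyd}
\begin{algorithmic}[1]
\REPEAT
\STATE \emph{Assignment step:} assign each $x\in\X$ to a closest center, breaking ties arbitrarily.
\STATE \emph{Update step:} move each center with a nonempty cluster to the mean of that cluster.
\UNTIL{every point has the same center as in the previous iteration}
\end{algorithmic}
\end{algorithm}

\textbf{Seeding:} The $k$-means++ algorithm picks its first center from $\X$ with probability proportional to $w(x)$. It picks each further center with probability proportional to $w(x)$ times the \emph{cost} of $x$, which is the squared distance from $x$ to the centers chosen so far. The $k$-means$\parallel$ algorithm picks a first candidate in the same way and then runs for $T$ rounds. In each round, every copy of a data point independently becomes a candidate with probability $\ell$ times its share of the total cost, capped at $1$. Finally, each candidate is weighted by the number of points closest to it, and $k$-means++ selects $k$ of the candidates.

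\textbf{Clusters on the line:} Suppose that $d=1$. A \emph{block} is a nonempty set of consecutive points of $\X$. We always number the centers from left to right. We use the following simple facts (see Appendix~\ref{sec:details} for the proof).

\begin{lemma}\label{lem:order}
Let $P_1,\dots,P_k$ be the clusters produced by an assignment step on the line, and let $c_1,\dots,c_k$ be the centers after the following update step. Then every point of $P_j$ is smaller than every point of $P_{j'}$ for $j<j'$, so the nonempty clusters are blocks. Moreover, $c_1<\dots<c_k$. If $P_j$ is empty, then $c_j$ is larger than all points of $P_1,\dots,P_{j-1}$ and smaller than all points of $P_{j+1},\dots,P_k$.
\end{lemma}

\section{General framework}\label{sec:framework}

In this section, we define the potentials that we use on the line. We measure the state of the algorithm against a fixed reference configuration that behaves like a fixed point of Lloyd's algorithm. The size of this configuration is unrelated to $k$.

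A \emph{ruler} consists of real numbers $e_1<\dots<e_M$ with $M\geq 2$, called \emph{marks}, and their midpoints
$$b_i=\frac{e_i+e_{i+1}}{2}\qquad(1\leq i<M),$$
called \emph{cuts}. We let $b_0=e_0=-\infty$ and $b_M=e_{M+1}=+\infty$. We require that every cut is a data point and that for every block $A$ and every $i\in\{1,\dots,M\}$,
\begin{align}
\min A> b_{i-1}\ \text{ and }\ \max A\geq b_i \quad&\Longrightarrow\quad \mu(A)>e_i,\label{eq:right}\\
\min A\leq b_{i-1}\ \text{ and }\ \max A< b_i \quad&\Longrightarrow\quad \mu(A)<e_i.\label{eq:left}
\end{align}
Informally, if we move both ends of the cell of $e_i$ in the same direction, then the mean of the cell ends up on that side of $e_i$.

Fix a ruler. We say that a cluster is \emph{hit} if it contains a cut. For a partition $\calP=(P_1,\dots,P_k)$ of $\X$, let $H(\calP)$ be the number of hit clusters. Since there is at least one cut,
\begin{equation}\label{eq:range}
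1\leq H(\calP)\leq k.
\end{equation}

To track $H$, we express it through an integer sequence. Define the \emph{descent} of a sequence by
$$D(z_0,\dots,z_L)=\sum_{l=1}^{L}\max\{z_{l-1}-z_l,\,0\}.$$
We say that $y$ is \emph{between} $x$ and $z$ if $\min\{x,z\}\leq y\leq\max\{x,z\}$. The following properties are immediate from the definition.
\begin{itemize}
\item[(D1)] Inserting a term that is between its two neighbors does not change $D$.
\item[(D2)] Deleting a term does not increase $D$. Deleting a term that is strictly smaller than both of its neighbors strictly decreases $D$.
\end{itemize}
Let $s_j$ be the number of cuts in $P_1\cup\dots\cup P_j$, so that $s_0=0$ and $s_k=M-1$. Let $a_j=s_j-j$. The difference $a_{j-1}-a_j$ equals $1$ if $P_j$ is not hit and is at most $0$ otherwise. Hence,
\begin{equation}\label{eq:descent}
D(a_0,\dots,a_k)=k-H(\calP).
\end{equation}
In Section~\ref{sec:rulers}, we construct the rulers that we need. In Section~\ref{sec:line}, we use (\ref{eq:descent}) to show that $H$ never decreases.

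\section{Construction of rulers}\label{sec:rulers}

In this section, we show that one cut and the mark next to it can be prescribed freely.

\begin{lemma}\label{lem:ruler}
For every $\theta\in\X$ and every real $\nu>\theta$, there is a ruler with $b_i=\theta$ and $e_{i+1}=\nu$ for some $i$.
\end{lemma}

\begin{proof}
We start with the marks $2\theta-\nu$ and $\nu$ and the cut $\theta$, and extend the ruler to the right. Let $b$ be the last cut and $e>b$ the last mark. Let $b'$ be the smallest data point larger than $b$ such that
\begin{equation}\label{eq:shoot}
\sum_{x\in\X:\ b<x\leq b'}w(x)(x-e)>0.
\end{equation}
If there is no such point, we let $b'=+\infty$ and stop. Otherwise $b'>e$, because the sum has a positive term. We then add the cut $b'$ and the mark $2b'-e$, and repeat. The cuts increase, so the process ends.

We verify (\ref{eq:right}) and (\ref{eq:left}) for the mark $e$ with neighboring cuts $b$ and $b'$. Note that $\mu(A)-e$ has the sign of $S=\sum_{x\in A}w(x)(x-e)$.

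\medskip
\noindent\textbf{Case 1:} $\min A>b$ and $\max A\geq b'$. In this case $b'$ is finite. If $\min A>e$, then clearly $S>0$. Otherwise, $A$ is obtained from $\X\cap(b,b']$ by removing points smaller than $\min A\leq e$ and adding points larger than $b'>e$. Neither operation decreases the sum in (\ref{eq:shoot}), so $S>0$.

\medskip
\noindent\textbf{Case 2:} $\min A\leq b$ and $\max A<b'$. The points of $A$ larger than $b$, if there are any, form the set $\X\cap(b,\max A]$. By the choice of $b'$, they contribute at most $0$ to $S$. The other points of $A$ are at most $b<e$, and there is at least one of them. Thus, $S<0$.

\medskip
Reflecting the line interchanges conditions (\ref{eq:right}) and (\ref{eq:left}). So we can extend the ruler to the left by the mirror image of this process, starting from the cut $\theta$ and the mark $2\theta-\nu$. After that, both conditions hold for every mark.
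\end{proof}

Consider a block $A$ with at least two points. Then $\min A<\mu(A)<\max A$. The \emph{left ruler} of $A$ is the ruler given by Lemma~\ref{lem:ruler} for $\theta=\min A$ and $\nu=\mu(A)$. The \emph{right ruler} of $A$ is defined by reflection: it has the mark $\mu(A)$ followed by the cut $\max A$. If $|\X|=n$, this gives $2\binom n2=n(n-1)$ rulers, all of which depend only on the input.

\section{Analysis of Lloyd's algorithm on the line}\label{sec:line}

In this section, we prove our main result.

\begin{theorem}\label{thm:line}
Let $\X$ be a set of $n$ points on the line with arbitrary positive weights. For every seed of $k$ centers and every way of breaking ties, Lloyd's algorithm stops after at most $(k-1)\,n(n-1)+2$ iterations.
\end{theorem}

\subsection{Proof overview of Theorem~\ref{thm:line}}

Fix a ruler. The sequence $a_j$ records how many cuts lie to the left of the $j$-th cluster boundary, minus $j$. In the same way, we define a sequence $h_j$ that records how many marks lie to the left of the $j$-th center, minus $j$.

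Both steps of Lloyd's algorithm smooth these sequences. In the update step, conditions (\ref{eq:right}) and (\ref{eq:left}) force the value of each center to be between the values of its two boundaries. In the assignment step, the value of each new boundary is between the values of its two centers, because boundaries are midpoints of centers and cuts are midpoints of marks. Hence the descent cannot increase, and $H$ cannot decrease.

Now suppose that a cluster $A$ loses its leftmost point to a center on its left. With respect to the left ruler of $A$, the value of the old left boundary of $A$ is strictly smaller than the values of both adjacent centers. The update step erases this dip, so $H$ increases for this ruler. By (\ref{eq:range}), this can happen at most $k-1$ times per ruler.

\subsection{Analysis of one iteration}

\begin{lemma}\label{lem:main}
Let $\calP$ and $\calP'$ be the partitions computed in two consecutive iterations. Then $H(\calP')\geq H(\calP)$ for every ruler. Moreover, suppose that $A$ is a cluster of $\calP$ and that in $\calP'$ the point $\min A$ is assigned to a center to the left of $\mu(A)$. Then $|A|\geq 2$, and $H(\calP')>H(\calP)$ for the left ruler of $A$.
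\end{lemma}

\begin{proof}
Deleting an empty cluster does not change $H$. So we discard the centers deleted between the two assignment steps and let $k$ be the number of remaining centers. If $k=1$, there is nothing to prove, so assume that $k\geq2$. Let $\calP=(P_1,\dots,P_k)$, and let $c_1<\dots<c_k$ be the centers obtained from $\calP$ in the update step. The partition $\calP'$ assigns each point to a closest one of these centers. Fix a ruler, and define $s_j,a_j$ for $\calP$ and $s'_j,a'_j$ for $\calP'$ as in Section~\ref{sec:framework}.

We say that $r\in\{0,\dots,M\}$ is a \emph{rank} of a number $c$ if $e_r\leq c\leq e_{r+1}$. The mark $e_i$ has two ranks, $i-1$ and $i$, and every other number has one. We use this freedom to handle ties. Fix an index $j^*\in\{1,\dots,k-1\}$, which is arbitrary for now, and let
$$r_j=\text{the rank of $c_j$ closest to }\begin{cases}s'_j,&\text{if } j\leq j^*,\\ s'_{j-1}+1,&\text{if } j>j^*.\end{cases}$$
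We need two claims, which we prove below.

\begin{claim}\label{cl:update}
For $1\leq j\leq k$, the number $r_j$ is between $s_{j-1}+1$ and $s_j$.
\end{claim}

\begin{claim}\label{cl:assign}
For $1\leq j<k$, the number $s'_j$ is between $r_j$ and $r_{j+1}-1$.
\end{claim}

Let $h_j=r_j-j$. The claims say that $h_j$ is between $a_{j-1}$ and $a_j$, and that $a'_j$ is between $h_j$ and $h_{j+1}$. Also, $a_0=a'_0$ and $a_k=a'_k$. By (D1) and (D2),
\begin{align}
D(a_0,\dots,a_k)&=D(a_0,h_1,a_1,h_2,\dots,a_{k-1},h_k,a_k)\nonumber\\
&\geq D(a_0,h_1,h_2,\dots,h_k,a_k)\label{eq:drop}\\
&=D(a'_0,h_1,a'_1,h_2,\dots,a'_{k-1},h_k,a'_k)\ \geq\ D(a'_0,\dots,a'_k).\nonumber
\end{align}
By (\ref{eq:descent}), we get $H(\calP')\geq H(\calP)$.

We now prove the second statement. Let $\theta=\min A$. There is a center to the left of $\mu(A)$, so we can choose $j^*$ such that $A=P_{j^*+1}$. In $\calP'$, the point $\theta$ is assigned to one of $c_1,\dots,c_{j^*}$. Hence,
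\begin{equation}\label{eq:moves}
\theta\leq\frac{c_{j^*}+\mu(A)}{2}<\mu(A).
\end{equation}
In particular, $|A|\geq 2$. Take the left ruler of $A$, and let $i$ be the index with $b_i=\theta$ and $e_{i+1}=\mu(A)=c_{j^*+1}$. By (\ref{eq:moves}), we have $c_{j^*}\geq 2\theta-\mu(A)=e_i$. Thus, $c_{j^*}$ has a rank that is at least $i$, and $i+1$ is a rank of $c_{j^*+1}$.

The cut $b_i$ is the first point of $P_{j^*+1}$, and it belongs to one of the first $j^*$ clusters of $\calP'$. Therefore, $s_{j^*}=i-1$ and $s'_{j^*}\geq i$. Our choice of ranks now gives $r_{j^*}\geq i$ and $r_{j^*+1}=i+1$. Consequently,
$$a_{j^*}=i-1-j^*<i-j^*\leq\min\{h_{j^*},h_{j^*+1}\}.$$
By (D2), inequality (\ref{eq:drop}) is strict, and so $H(\calP')>H(\calP)$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:update}]
Suppose first that $P_j$ is empty, and let $s=s_{j-1}=s_j$. By Lemma~\ref{lem:order}, we have $e_s\leq b_s<c_j<b_{s+1}\leq e_{s+2}$. Hence $r_j\in\{s,s+1\}$, as required.

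Now suppose that $P_j$ is nonempty, so $c_j=\mu(P_j)$. For the lower bound, let $i=\min\{s_{j-1}+1,s_j\}$. We may assume that $i\geq1$. Since $s_{j-1}\geq i-1$, we have $\min P_j>b_{i-1}$. Since $s_j\geq i$, we have $\max P_j\geq b_i$. By (\ref{eq:right}), $c_j>e_i$, and thus $r_j\geq i$.

For the upper bound, let $i=\max\{s_{j-1}+1,s_j\}+1\geq 2$. We need to show that $r_j\leq i-1$, so we may assume that $i\leq M$. Since $s_{j-1}\leq i-2$, the cut $b_{i-1}$ lies in $P_j$ or a later cluster, and so $\min P_j\leq b_{i-1}$. Since $s_j\leq i-1$, we have $\max P_j<b_i$. By (\ref{eq:left}), $c_j<e_i$, and thus $r_j\leq i-1$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:assign}]
Let $y=(c_j+c_{j+1})/2$. The first $j$ clusters of $\calP'$ contain all points smaller than $y$ and no point larger than $y$. Consider two cases.

\medskip
\noindent\textbf{Case 1:} $c_j=e_i$ and $c_{j+1}=e_{i+1}$ for some $i$. Then $y=b_i$, so $s'_j\in\{i-1,i\}$. Hence $s'_j$ is a rank of $c_j$, and $s'_j+1$ is a rank of $c_{j+1}$. If $j\leq j^*$, then $r_j=s'_j$. If $j>j^*$, then $r_{j+1}-1=s'_j$. The claim holds either way.

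\medskip
\noindent\textbf{Case 2:} There is no such $i$. For the lower bound, let $i=\min\{r_j,r_{j+1}-1\}$. We may assume that $i\geq 1$. We have $c_j\geq e_i$ and $c_{j+1}\geq e_{i+1}$, and at least one of these inequalities is strict. Thus $y>b_i$ and $s'_j\geq i$.

For the upper bound, let $i=\max\{r_j,r_{j+1}-1\}+1\geq 1$. Since $s'_j\leq M-1$, we may assume that $i\leq M-1$. We have $c_j\leq e_i$ and $c_{j+1}\leq e_{i+1}$, and again at least one inequality is strict. Thus $y<b_i$ and $s'_j\leq i-1$.
\end{proof}

\subsection{Bound on the number of iterations}

\begin{proof}[Proof of Theorem~\ref{thm:line}]
Let $\Psi(\calP)$ be the sum of $H(\calP)$ over the $n(n-1)$ left and right rulers. By (\ref{eq:range}),
$$n(n-1)\leq\Psi(\calP)\leq k\,n(n-1).$$
Consider partitions $\calP$ and $\calP'$ computed in consecutive iterations, and suppose that a point of some cluster $A$ of $\calP$ changes its center. If it moves to a center on the left, then so does $\min A$, because the clusters of $\calP'$ are ordered (Lemma~\ref{lem:order}). By Lemma~\ref{lem:main}, the term of $\Psi$ for the left ruler of $A$ increases. If the point moves to a center on the right, then by reflection the term for the right ruler of $A$ increases. No term decreases, so $\Psi(\calP')\geq\Psi(\calP)+1$.

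In every iteration other than the first and the last, some point changes its center. There are therefore at most $(k-1)\,n(n-1)$ such iterations.
\end{proof}

\noindent\textbf{Remark:} The same bound holds for the loss $\rho(x-c)$ with any even, differentiable, strictly convex $\rho$, such as $|x-c|^p$ with $p>1$. The assignment step is unchanged. If $\mu(A)$ denotes the optimal center of $A$, then $\mu(A)-e$ has the sign of $\sum_{x\in A}w(x)\rho'(x-e)$, and $\rho'(x-e)$ has the sign of $x-e$. So it suffices to replace $x-e$ with $\rho'(x-e)$ in the proof of Lemma~\ref{lem:ruler}.

\section{Lloyd's algorithm with two centers}\label{sec:two}

In this section, we show that neither a small $k$ nor careful seeding prevents exponentially long runs.

\begin{theorem}\label{thm:two}
For every integer $m\geq1$ and every $\varepsilon\in(0,1)$, there is a data set in $\R^{4m+1}$ with $O(m/\varepsilon)$ points, counted with multiplicity, on which the following holds for $k=2$.

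I. If the seed is chosen by $k$-means++, then Lloyd's algorithm takes at least $2^m$ iterations with probability at least $1-\varepsilon$.

II. If the seed is chosen by $k$-means$\parallel$ with parameters $\ell$ and $T$, then the same holds with probability at least $1-\varepsilon-e^{-\ell T/2}$.
\end{theorem}

A \emph{threshold network} on $N$ units is an affine map $F(\sigma)=G\sigma+\beta$ on $\R^N$. If no coordinate of $F(\sigma)$ is zero, then the \emph{successor} of $\sigma$ is the vector in $\{0,1\}^N$ that has ones exactly where $F(\sigma)$ is positive. We prove the next lemma in Appendix~\ref{sec:counter}.

\begin{lemma}\label{lem:network}
For every $m\geq 1$, there is a threshold network on $N=4m$ units with the following properties. The matrix $G$ is symmetric and positive definite, and its diagonal entries are at most $1$. Starting from $\sigma^0=(1/2,\dots,1/2)$, all successors $\sigma^1,\sigma^2,\dots$ are defined, and $\sigma^{t+1}\neq\sigma^t$ for $1\leq t<2^m$.
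\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Take the network from Lemma~\ref{lem:network}. Let $W=\lceil 8N/\varepsilon\rceil$ and $z=2F(\sigma^0)/(WR)$, where $R\geq3$ is so large that $G-zz^{\top}$ is positive definite. Choose $y_1,\dots,y_N\in\R^N$ with Gram matrix $G-zz^\top$, and define $x_a=(y_a,z_a)$ and $v=(0,\dots,0,R)$ in $\R^{N+1}$. Then
$$\ip{x_a,x_b}=G_{ab},\qquad \ip{x_a,Wv}=2F_a(\sigma^0),\qquad\|x_a\|\leq1.$$
The data set consists of the $2N$ \emph{light} points $\pm x_a$ and $W$ copies of each of the two \emph{heavy} points $\pm v$.

We first show that the seed $\{v,-v\}$ leads to a long run. For $\sigma\in\{0,1\}^N$, let $\calP(\sigma)$ be the partition whose first cluster consists of the copies of $v$ and the points $(2\sigma_a-1)x_a$. The second cluster is the negative of the first. Since $\ip{x_a,v}$ has the sign of $F_a(\sigma^0)$, the first assignment step produces $\calP(\sigma^1)$. The means of the clusters of $\calP(\sigma)$ are $\pm u/(W+N)$, where
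$$u=Wv+\sum_b(2\sigma_b-1)x_b.$$
So a point $x$ is closer to the first mean exactly when $\ip{x,u}>0$. We have $\ip{v,u}\geq WR^2-NR>0$ and
$$\ip{x_a,u}=2F_a(\sigma^0)+2\sum_bG_{ab}(\sigma_b-1/2)=2F_a(\sigma).$$
By induction, iteration $t$ produces $\calP(\sigma^t)$, and there are no ties. By Lemma~\ref{lem:network}, the algorithm takes at least $2^m$ iterations. It remains to bound the probability of this seed.

\medskip
\noindent\textbf{Part I.} The first center is light with probability at most $N/W$. Suppose that it is heavy. Then the copies of the opposite heavy point have total cost $4R^2W$, and each light point has cost at most $(R+1)^2\leq4R^2$. So the second center is light with probability at most $2N/W$. The failure probability is at most $3N/W\leq\varepsilon$.

\medskip
\noindent\textbf{Part II.} The first candidate is light with probability at most $N/W$. Suppose that it is heavy, say $v$. Until $-v$ becomes a candidate, each of its copies has cost at least $(R-1)^2$, while each light point has cost at most $(R+1)^2\leq4(R-1)^2$. So the copies of $-v$ carry at least a $W/(W+8N)\geq1/2$ share of the total cost, and all $T$ rounds miss them with probability at most $e^{-\ell T/2}$. If both heavy points are candidates, then each gets weight at least $W$, and the light candidates get total weight at most $2N$. The bound $3N/W$ from Part~I then applies to the final selection. The failure probability is at most $4N/W+e^{-\ell T/2}\leq\varepsilon+e^{-\ell T/2}$.
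\end{proof}

\appendix
\section*{\centering Appendix}

This appendix contains the two proofs deferred from the main text.

\section{Details for Preliminaries}\label{sec:details}

\begin{proof}[Proof of Lemma~\ref{lem:order}]
By induction, the centers $\tilde c_1<\dots<\tilde c_k$ used in the assignment step are distinct. Let $y_j=(\tilde c_j+\tilde c_{j+1})/2$ for $1\leq j<k$, and let $y_0=-\infty$ and $y_k=+\infty$. Then $P_j\subseteq[y_{j-1},y_j]$. The clusters are disjoint, so they are ordered as claimed. If $P_j$ is empty, then $c_j=\tilde c_j$ lies in the open interval $(y_{j-1},y_j)$, which gives the last statement. In all cases, $c_j\leq y_j\leq c_{j+1}$. The equality $c_j=c_{j+1}$ would force $P_j=P_{j+1}=\{y_j\}$, which is impossible.
\end{proof}

\section{Lower bound for threshold networks}\label{sec:counter}

\begin{proof}[Proof of Lemma~\ref{lem:network}]
The network has $m$ levels. Level $i$ waits for the lower levels to finish, resets them, and waits for them to finish again. It has four units $p_i,q_i,g_i,f_i$, and we use the same letters for their values. The unit $g_i$ sends the reset signal, and $f_i$ reports that the level has finished. We let $f_0=1$ be a constant.

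\medskip
\noindent\textbf{Weights.} Order the units as $p_m,q_m,g_m,f_m,p_{m-1},\dots,f_1$. The unit $a$ in position $l\in\{0,\dots,N-1\}$ gets the scale $\lambda_a=10^{-3l}$. Let $\eta_i=8^{1-i}\lambda_{f_1}/100$. With $Z_i=\sum_{i'>i}g_{i'}$, define the affine forms
\begin{align*}
L_{p_i}&=p_i-6Z_i, & L_{q_i}&=q_i+4p_i-6Z_i-2,\\
L_{g_i}&=g_i+4p_i-4q_i-2, & L_{f_i}&=f_i+4q_i-4g_i-6Z_i-4.
\end{align*}
The form $L_a$ involves only $a$ and units that precede $a$. Let $G_{aa}=\lambda_a$. If $b$ precedes $a$, let $G_{ab}=G_{ba}$ be $\lambda_a$ times the coefficient of $b$ in $L_a$. We make one exception: for $i\geq2$, the entries for the pairs $\{p_i,f_{i-1}\}$ and $\{f_i,f_{i-1}\}$, which would be zero, are set to $\eta_i$.

Let $\beta_a$ be $\lambda_a$ times the constant term of $L_a$. For $a\in\{p_i,f_i\}$, we further subtract $\eta_i/2$ if $i\geq2$ and add $\eta_1/2$ if $i=1$. Thus, for every $i$, both $F_{p_i}$ and $F_{f_i}$ contain the term $\eta_i(f_{i-1}-1/2)$.

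The matrix with entries $G_{ab}/\sqrt{\lambda_a\lambda_b}$ has ones on the diagonal. In each row, the absolute values of the other entries sum to at most $12\sum_{l\geq1}10^{-3l/2}+3/100<1$. Hence $G$ is positive definite. Also, for every $\sigma\in[0,1]^N$,
$$|F_a(\sigma)-\lambda_aL_a(\sigma)|\leq6\lambda_a\sum_{l\geq1}10^{-3l}+3\eta_1<\lambda_a/4.$$
So $F_a$ has the sign of $L_a$ whenever $|L_a|\geq1/2$.

\medskip
\noindent\textbf{One level.} We claim that when $Z_i=0$, level $i$ moves as follows.
\begin{center}
\begin{tabular}{cccl}
\toprule
state & $(p_i,q_i,g_i,f_i)$ & $(L_{p_i},L_{q_i},L_{g_i},L_{f_i})$ & next state\\
\midrule
$S_0$ & $(0,0,0,0)$ & $(0,-2,-2,-4)$ & $S_1$ if $f_{i-1}=1$, otherwise $S_0$\\
$S_1$ & $(1,0,0,0)$ & $(1,2,2,-4)$ & $S_2$\\
$S_2$ & $(1,1,1,0)$ & $(1,3,-1,-4)$ & $S_3$\\
$S_3$ & $(1,1,0,0)$ & $(1,3,-2,0)$ & $S_4$ if $f_{i-1}=1$, otherwise $S_3$\\
$S_4$ & $(1,1,0,1)$ & $(1,3,-2,1)$ & $S_4$\\
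\bottomrule
\end{tabular}
\end{center}
Only the two zeros in the third column need to be checked. The units after $p_i$ that appear in $F_{p_i}$ are $q_i$, $g_i$, and $f_{i-1}$. In state $S_0$ the first two are zero, so $F_{p_i}=\eta_i(f_{i-1}-1/2)$. The only unit after $f_i$ that appears in $F_{f_i}$ is $f_{i-1}$. So in state $S_3$,
$$F_{f_i}=\eta_i(f_{i-1}-1/2)+\eta_{i+1}(p_{i+1}+f_{i+1}),$$
where the last term lies in $[0,\eta_i/4]$ and is absent for $i=m$. In both cases, the value is positive if $f_{i-1}=1$ and negative otherwise. This verifies the table. Finally, if level $i$ is in state $S_4$ and $Z_i\geq1$, then all four forms are at most $-2$, and the level moves to $S_0$.

\medskip
\noindent\textbf{Length of the run.} Let $\tau_i=4(2^i-1)$. Suppose that levels $1,\dots,i$ start in state $S_0$ and that $Z_i$ stays zero. We show by induction that $f_i$ first equals $1$ after $\tau_i$ steps and that from then on all these levels are in state $S_4$. This is trivial for $i=0$.

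For $i\geq 1$, level $i$ stays in $S_0$ up to time $\tau_{i-1}$, when all lower levels are in $S_4$. It is in $S_1$ at time $\tau_{i-1}+1$ and in $S_2$ at time $\tau_{i-1}+2$. Now $g_i=1$, so at time $\tau_{i-1}+3$ all lower levels are in $S_0$ and level $i$ is in $S_3$. The lower levels finish again at time $2\tau_{i-1}+3$, and level $i$ enters $S_4$ at time $2\tau_{i-1}+4=\tau_i$. This completes the induction.

At $\sigma^0$, we have $L_{p_i}=L_{q_i}=1/2-3(m-i)$, $L_{g_i}=-3/2$, and $L_{f_i}\leq-7/2$. So in $\sigma^1$, level $m$ is in state $S_3$ and all other levels are in state $S_0$. Level $m$ enters $S_4$ exactly $\tau_{m-1}+1$ steps later, and the network then stays fixed. Each state determines its successor, so the state must change in each of these $\tau_{m-1}+1=2^{m+1}-3\geq2^m-1$ steps.
\end{proof}

\end{document}
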